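\documentclass[aps,prx,floatfix,twocolumn,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{physics}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[breaklinks=true,colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Tight bounds on the speedup of quantum-enhanced Markov chain Monte Carlo\\ for every energy spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In quantum-enhanced Markov chain Monte Carlo, a quantum computer suggests moves and a classical rule filters them. Orfi and Sels [Phys.\ Rev.\ A 110, 052414 (2024)] showed that no unital quantum proposal improves on uniform guessing when the Hamiltonian has a single marked state. Here we find the best possible spectral gap, up to universal constants, for unstructured problems with any energy spectrum, at any temperature, and for any number $T$ of queries per proposal. It is the gap of an explicit classical chain that makes $(T+1)^2$ uniform guesses per step, and a mixture of unitaries attains it. The speedup is therefore at most quadratic. It vanishes for a marked state, whereas the random energy model has a polynomial speedup at every finite temperature, with an exponent that we compute exactly. Without a limit on queries, the result holds for every Hamiltonian, structured or not. In the thermodynamic limit, unitality forces exponentially slow mixing at some temperature exactly when the microcanonical entropy is not concave.
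\end{abstract}

\maketitle

\emph{Introduction.}
Thermal sampling is among the tasks for which quantum computers are hoped to be useful. Quantum walks and quantum simulated annealing offer provable gains \cite{szegedy,somma}, at the price of one long coherent computation. This has led to interest in hybrid methods, which only need coherence during a single step of a Markov chain.

Consider $N\ge2$ spins with configuration space $S$ of size $n=2^N$ and a classical energy function $H_c$. The target at inverse temperature $0<\beta<\infty$ is
\begin{equation}
 \pi(x)=\frac{e^{-\beta H_c(x)}}{\mathcal Z},\qquad \mathcal Z=\sum_{x\in S}e^{-\beta H_c(x)} .
\end{equation}

Layden \emph{et al.}\ \cite{layden} proposed to generate Metropolis moves with a measured quantum evolution, and found numerical evidence for a polynomial speedup on small spin glasses. Orfi and Sels \cite{orfi1} then proved that for $H_c=-\alpha N\ketbra{k}$ at low temperature, every unital proposal has a gap $O(2^{-N})$. They raised the question of extending their analysis to structured problems. Later work has treated particular families of proposals. Long-time quenches obey an upper bound in terms of inverse participation ratios \cite{orfi2}, and adiabatically dressed \cite{hsieh} and irreversible \cite{cui} variants have been studied. To our knowledge, the best performance of the whole unital class has been known only for the marked state.

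Here we determine it for every energy spectrum, with upper and lower bounds that match up to universal constants and that account for the cost of a proposal. The result of Ref.~\cite{orfi1} is a special case.

\emph{Classical Sampling.}
A chain with proposal probability $Q(x|y)$ and acceptance probability $A(x|y)\le1$ has transition matrix $P(y,x)=Q(x|y)A(x|y)$ for $x\ne y$. Unless stated otherwise, we allow any acceptance rule for which $P$ is reversible with respect to $\pi$. The absolute spectral gap $\delta$ controls the time $t_{\rm mix}$ needed to come within total variation distance $1/4$ of $\pi$ from the worst start \cite{levin},
\begin{equation}
 (\delta^{-1}-1)\ln2\le t_{\rm mix}\le\lceil\delta^{-1}\ln(4/\pi_{\min})\rceil .
\end{equation}

Rank the configurations by energy, $E_1\le\dots\le E_n$, breaking ties arbitrarily. The indices $i,j,l,m$ in the main text refer to ranks unless they label a block. Thus $\pi_1\ge\dots\ge\pi_n$, and we set $\pi_{n+1}=0$ and $\Delta_l=\pi_l-\pi_{l+1}\ge0$. The variational principle reads
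\begin{equation}\label{eq:var}
 \delta\le\min_f\frac{\D(f)}{\Var_\pi f},\quad
 \D(f)=\sum_{i<j}\pi_iP(i,j)(f_i-f_j)^2 ,
\end{equation}
with equality if $P$ has no negative eigenvalue.

Our benchmark is the following classical chain $P_K$. From the state $x$, draw $u$ uniformly in $(0,\pi(x))$. Then draw $K$ uniformly random configurations and move to the first one with $\pi(y)\ge u$, staying at $x$ if there is none. When $\pi_{l+1}<u\le\pi_l$, the admissible configurations are the lowest $l$, and one of them is found with probability $p_l=1-(1-l/n)^K$. Note that
\begin{equation}\label{eq:pa}
 (1-e^{-1})\,a_l\le p_l\le a_l,\qquad a_l=\min(1,Kl/n).
\end{equation}
For $i<j$ one has $\pi_iP_K(i,j)=\pi_jP_K(j,i)=\sum_{l\ge j}\Delta_lp_l/l$, and so
\begin{equation}\label{eq:DK}
 \D_K(f)=\sum_{l=1}^n\Delta_l\,p_l\,V_l,\qquad V_l=\sum_{i\le l}(f_i-\bar f_l)^2 .
\end{equation}
Here $\bar f_l$ is the mean of $f_1,\dots,f_l$, and we used the identity $\sum_{i<j\le l}(f_i-f_j)^2=lV_l$.

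The gap $\delta_K$ of this chain depends only on $K$, $\beta$ and the spectrum. The chain $P_1$ is the Metropolis algorithm with uniform proposals, for which $\delta_1=1/(n\pi_1)$ \cite{liu}. The limit $P_\infty$, with $p_l=a_l=1$, is the ideal slice sampler \cite{neal,natarovskii}. For any $K$, Appendix~\ref{app:gap} gives $\delta_K\le\min(1,K\delta_1)$ and
\begin{equation}\label{eq:Gammabound}
 \Gamma_K\le\delta_K^{-1}\le(2+3\ln n)\,\Gamma_K ,
\end{equation}
where, with $\pi_{\le m}=\sum_{i\le m}\pi_i=1-\pi_{>m}$,
\begin{equation}\label{eq:Gamma}
 \Gamma_K=\max_{1\le m<n}\frac{\pi_{\le m}\,\pi_{>m}}{m\,\rho_{m+1}},\qquad
 \rho_i=\sum_{l\ge i}\Delta_l\,p_l .
\end{equation}
For $K=\infty$, $\rho_i$ is simply $\pi_i$.

\emph{Quantum-Enhanced MCMC.}
A quantum channel $\mathcal C$ on the $N$ qubits defines the proposal $Q(x|y)=\bra{x}\mathcal C(\ketbra{y})\ket{x}$. The channel is unital if $\mathcal C(I)=I$, and then $Q$ is doubly stochastic. Mixtures of unitaries are unital. Moreover, every symmetric $Q$ is doubly stochastic, and symmetry is what lets one use the Metropolis rule $A(x|y)=\min[1,\pi(x)/\pi(y)]$ without computing $Q$. Our upper bounds use unitality only through double stochasticity.

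We measure the cost of a proposal in queries to $H_c$. A query is any unitary of the form
\begin{equation}\label{eq:query}
 \sum_x\ketbra{x}\otimes O\big(x,H_c(x)\big),
\end{equation}
where $O$ acts on an optional workspace and may differ from one query to the next. Evolution under $g(t)H_c+H_{\rm mix}(t)$ is also allowed, and counts as $\frac12(E_n-E_1)\int|g(t)|\,dt$ queries. This covers the quenches and ramps of Refs.~\cite{layden,orfi1,orfi2,hsieh}. All other operations are free. They may depend on $\beta$ and on the spectrum, as may $O$, $g$ and $H_{\rm mix}$, but not otherwise on $H_c$. A $T$-query proposal uses at most $T$ queries, where $T\ge0$ is an integer.

\emph{Unstructured Sampling.}
Fix any spectrum $E_1\le\dots\le E_n$. The associated unstructured problem is
\begin{equation}\label{eq:ensemble}
 H_c(x)=E_{\sigma(x)},
\end{equation}
where $\sigma:S\to\{1,\dots,n\}$ is a uniformly random bijection. The marked state is one example. The random energy model \cite{derrida}, conditioned on its spectrum, is another. Our main result is the following.

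\medskip
\noindent\textbf{Theorem.} \emph{Fix a spectrum, $\beta$ and $T$, and let $K=(T+1)^2$.}

\emph{(a) There is a symmetric $T$-query proposal, which is a mixture of unitaries on the $N$ qubits and does not depend on $\beta$, whose Metropolis chain satisfies}
\begin{equation}\label{eq:thma}
 \delta\ge\delta_K/30000
\end{equation}
\emph{for every $H_c$ with this spectrum. If $K\ge n$, the same holds with $\delta_\infty$ in place of $\delta_K$.}

\emph{(b) On the unstructured problem, every chain with a unital $T$-query proposal satisfies}
\begin{equation}\label{eq:thmb}
 \E_\sigma\,\delta\le51\,\delta_K .
\end{equation}

\emph{(c) For every $H_c$, every chain with a unital proposal, of any cost and with any dependence on $H_c$, satisfies}
\begin{equation}\label{eq:thmc}
 \delta\le4\,\delta_\infty .
\end{equation}

The optimal gap is thus $\Theta(\delta_K)$, both on average and in the worst case over $\sigma$. With unlimited queries it is $\Theta(\delta_\infty)$ for each individual Hamiltonian. We have not tried to optimize the constants.

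For the marked state, only $\Delta_1$ and $\Delta_n$ are nonzero. Since $V_1=0$ and $p_n=1$, the form in Eq.~\eqref{eq:DK} does not depend on $K$, and
\begin{equation}
 \delta_\infty=\delta_1=2^{-N}\big[1+(2^N-1)e^{-N\beta\alpha}\big].
\end{equation}
This recovers the absence of speedup found in Ref.~\cite{orfi1}, and traces it to the lack of intermediate energy levels.

\emph{Windowed Grover Mixing.}
Grover's algorithm \cite{grover} carries one particular input to a low-energy state. A proposal has to move most low-energy inputs, and has to do so symmetrically. For part (a) we therefore use the Grover iteration to \emph{exchange} states. If exactly two of $b$ items are marked, then $O(\sqrt b)$ iterations reverse the sign of their even superposition and leave the odd one unchanged, which swaps the two items. This mechanism is familiar from state transfer by search algorithms \cite{stefanak}. Transfer within a narrow band of marked states at a Grover-like rate has also been studied for a transverse field \cite{smelyanskiy}.

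Identify $S$ with $\mathbb F_2^N$. We divide the ranks into blocks $B_0,B_1,\dots$ whose sizes grow geometrically from about $n/K$, and form overlapping windows $I_j=B_j\cup B_{j+1}$. For each window we draw a random linear subspace $X_j$ of size $b_j$, a small constant times $n/|I_j|$. As in the isolation technique of Valiant and Vazirani \cite{vv}, a coset of $X_j$ that contains two given states of the window is unlikely to contain a third. Let $\Pi_j$ project on the states of the window, and let $R_j$ project on the span of the uniform superpositions over the cosets. The mixing unitary is
\begin{equation}\label{eq:U}
 U=\prod_jU_j,\qquad U_j=\big[(2R_j-I)(I-2\Pi_j)\big]^{\tau_j},
\end{equation}
where $\tau_j=O(\sqrt{b_j})$ and $j$ runs over either the even or the odd windows.

Three facts make the loss a constant. The query counts $\tau_j$ form a geometric series, so all windows together cost at most $T$. The disturbance that the other factors cause to a given swap is bounded by a second geometric series. Finally, mixing inside overlapping windows of doubling size is enough to mix the lowest $l$ states, for every $l$ at once. Appendix~\ref{app:grover} proves these facts and derives Eq.~\eqref{eq:thma}.

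The windows are defined using the spectrum. The same appendix gives a variant that needs only $\beta$ and a bound $|H_c|\le\Lambda$, and loses a further factor $O(N(1+\beta\Lambda))$.

\emph{General Mixing.}
We now prove parts (b) and (c). For $i<j$, reversibility gives $\pi_iP(i,j)=\pi_jP(j,i)\le\pi_jQ(i|j)$. Writing $\pi_j=\sum_{l\ge j}\Delta_l$, we obtain
\begin{equation}\label{eq:layers}
 \D(f)\le\sum_l\Delta_l\sum_{i<j\le l}Q(i|j)(f_i-f_j)^2 .
\end{equation}
Now use $(f_i-f_j)^2\le2(f_i-\bar f_l)^2+2(f_j-\bar f_l)^2$. By double stochasticity the inner sum is at most $4V_l$. Hence $\D\le4\D_\infty$, which is part (c). This step adapts the known comparison of Metropolis chains with the slice sampler \cite{rudolf,power}. The new content of the theorem is the converse (a) and the dependence on $T$.

A limit on queries adds a second constraint. Appendix~\ref{app:query} shows, by Nayak's argument for permutation inversion \cite{nayak}, that for ranks $i\ne j$
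\begin{equation}\label{eq:pair}
 \E_\sigma\,Q(i|j)\le\frac{(4T+1)^2}{n-2}\le\frac{32K}{n}.
\end{equation}
Let $f$ be the function of the rank that minimizes $\D_K(f)/\Var_\pi f$. Its variance does not depend on $\sigma$. We apply the better of the two constraints \emph{separately for each} $l$. The mean of the inner sum in Eq.~\eqref{eq:layers} is then at most
\begin{equation}
 \min(4,\,32Kl/n)\,V_l\le32\,a_lV_l\le51\,p_lV_l .
\end{equation}
Thus $\E_\sigma\D(f)\le51\D_K(f)$, and part (b) follows from Eq.~\eqref{eq:var}.

Giving up detailed balance changes little. Suppose only that every step has a unital proposal and preserves $\pi$. The steps may differ from one another according to a fixed schedule. The equilibrium flow into the lowest $m$ states in one step obeys
\begin{equation}\label{eq:flow}
 F_m\le\sum_{l>m}\Delta_l\sum_{i\le m<j\le l}Q(i|j)\le m\,\pi_{m+1}.
\end{equation}
For $T$-query proposals, Eq.~\eqref{eq:pair} bounds the mean of the inner sum by $32ma_l$, so $\E_\sigma F_m\le51m\rho_{m+1}$.

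Let $G$ be the equilibrium probability of being outside the lowest $m$ states at time $0$ and inside at time $t$. It is at most the sum of $F_m$ over the $t$ steps. The probabilities of being inside at time $t$, conditioned on starting inside and on starting outside, differ by $1-G/(\pi_{\le m}\pi_{>m})$. For $t\ge t_{\rm mix}$ this difference is at most $1/2$, so $G\ge\pi_{\le m}\pi_{>m}/2$. Choosing the best $m$ gives
\begin{equation}\label{eq:irrev}
 t_{\rm mix}\ge\frac{\Gamma_\infty}{2},\qquad
 \Pr_\sigma(t_{\rm mix}\le t)\le\frac{102\,t}{\Gamma_K},
\end{equation}
the first for every $H_c$ and the second, by Markov's inequality, for the unstructured problem. By Eq.~\eqref{eq:Gammabound}, irreversible chains can undercut the optimal reversible relaxation time by at most a factor $O(N)$. If the next state is selected among $r$ candidates, each with a doubly stochastic law as in Ref.~\cite{cui}, the bounds on $F_m$ grow by at most a factor $r$.

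For reversible chains, Eq.~\eqref{eq:flow} and an indicator function in Eq.~\eqref{eq:var} give
\begin{equation}\label{eq:cut}
 \delta\le\frac{m\,\pi_{m+1}}{\pi_{\le m}\,\pi_{>m}} .
\end{equation}
The bound of Ref.~\cite{orfi1} is the case $m=1$. Part (a) and Eq.~\eqref{eq:Gammabound} show that, for every Hamiltonian, the best of these bottleneck bounds is attained within a factor $O(N)$.

\emph{Optimal Speedup.}
A larger gap is useful only if it pays for the proposal. Define the cost of a chain on the unstructured problem as $(T+1)/\E_\sigma\delta$, where the extra query accounts for the acceptance step. Let $C_{\rm q}$ be the smallest cost over all $T$ and all unital quantum proposals. Let $C_{\rm cl}$ be the smallest cost over all classical proposals, doubly stochastic or not.

A classical proposal inspects or outputs at most $T+1$ configurations, so $\E_\sigma Q(i|j)\le(T+1)/(n-1)$. Equation~\eqref{eq:layers} then gives $\E_\sigma\delta\le2(T+1)\delta_1$, and uniform proposals are optimal up to a factor of two. Together with the theorem,
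\begin{equation}\label{eq:costs}
 C_{\rm cl}=\Theta(n\pi_1),\qquad
 C_{\rm q}=\Theta\Big(\min_T\frac{T+1}{\delta_{(T+1)^2}}\Big).
\end{equation}
Appendix~\ref{app:gap} deduces that, for every spectrum,
\begin{equation}\label{eq:doubling}
 C_{\rm q}(\beta)=\Omega\Big(\sqrt{C_{\rm cl}(2\beta)}\Big).
\end{equation}
Since $\pi_1$ does not decrease with $\beta$, the speedup is at most quadratic. In fact, the square root is that of the classical cost at \emph{half the temperature}.

This bound has the right exponent for a broad class of spectra. Let $s_*=\ln2$. Consider a sequence of spectra with $|E_i|=O(N)$ for which the energy density at entropy density $s$,
\begin{equation}\label{eq:eps}
 \varepsilon(s)=\lim_{N\to\infty}E_{\lceil e^{sN}\rceil}/N,\qquad0\le s<s_*,
\end{equation}
exists and extends continuously to $[0,s_*]$. Concavity of the microcanonical entropy is taken to mean convexity of $\varepsilon$. Both the existence and the convexity of $\varepsilon$ are guaranteed if the limiting free energy exists and is differentiable at all $\beta>0$. Write $C_{\rm cl}=e^{Nc(\beta)+o(N)}$. Appendix~\ref{app:limit} proves these statements, gives the exponent of $\delta_K$ for every $K$, and shows that for convex $\varepsilon$
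\begin{equation}\label{eq:qexp}
 C_{\rm q}=e^{Nq(\beta)+o(N)},\qquad q(\beta)=\tfrac12\,c(2\beta).
\end{equation}

As an example, take the random energy model, with independent centered Gaussian energies of variance $N$. Almost surely, $N^{-1}\ln\mathcal Z$ tends to $\ln2+\beta^2/2$ for $\beta\le\beta_c=\sqrt{2\ln2}$ and to $\beta\beta_c$ for larger $\beta$ \cite{derrida,olivieri}. This limit is differentiable and $\varepsilon(0)=-\beta_c$, so
\begin{align}
 c(\beta)&=\begin{cases}\beta\beta_c-\beta^2/2,&\beta\le\beta_c,\\ \ln2,&\beta\ge\beta_c,\end{cases}\\
 q(\beta)&=\begin{cases}\beta\beta_c-\beta^2,&\beta\le\beta_c/2,\\ \tfrac12\ln2,&\beta\ge\beta_c/2.\end{cases}
\end{align}
Quantum-enhanced MCMC therefore has a provable polynomial speedup on this model at every $\beta>0$. The speedup is fully quadratic exactly when $\beta\ge\beta_c$. The variant of the proposal that does not know the spectrum attains the same exponent.

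\emph{Structured Sampling.}
Parts (a) and (c) decide which structured problems admit a no-go theorem based on unitality alone. Assume Eq.~\eqref{eq:eps}, let $W(s)=s-\beta\varepsilon(s)$, and write $W[s,s']$ for the maximum of $W$ on $[s,s']$. By Appendix~\ref{app:limit}, the best unital gap is $e^{-N\gamma_\infty+o(N)}$, where
\begin{equation}\label{eq:valley}
 \gamma_\infty=\max_s\big\{\min(W[0,s],W[s,s_*])-W(s)\big\}
\end{equation}
is the depth of the deepest valley of $W$.

If $\varepsilon$ is convex, $W$ is concave and $\gamma_\infty=0$ for all $\beta$. Otherwise there are $s_1<s<s_2$ with $\varepsilon(s)$ above the chord from $s_1$ to $s_2$. Since $\varepsilon$ is nondecreasing, this chord has positive slope. Taking $\beta$ to be the inverse slope gives $W(s_1)=W(s_2)>W(s)$, and so $\gamma_\infty>0$. Hence \emph{all unital proposals are exponentially slow at some temperature if and only if the entropy is not concave}.

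Both alternatives occur among two-body Ising models. In terms of bits $z_i=(1-x_i)/2$, take
\begin{equation}
 H_c=z_1\Big(\sum_{i\ge2}z_i-\eta N\Big),\qquad0<\eta<\tfrac12 .
\end{equation}
There are $m\le2^{Nh_2(\eta)}$ states of negative energy, where $h_2$ is the binary entropy, and at least $2^{N-1}$ of zero energy. For $\beta\eta\ge\ln2$ the ground state outweighs all states of nonnegative energy together, so $\pi_{\le m}\ge1/2$. Equation~\eqref{eq:cut} gives
\begin{equation}
 \delta\le4\cdot2^{-N[1-h_2(\eta)]}.
\end{equation}
For small $\eta$ this is almost the marked-state scaling. Yet the model can be sampled classically in linear time, by drawing $z_1$ and then the other bits independently.

On the other side, the limiting free energy of the zero-field Sherrington-Kirkpatrick model is differentiable in $\beta$ \cite{talagrand,panchenko}. Gaussian concentration gives almost sure convergence and $|H_c|=O(N)$. So at each temperature there are mixtures of unitaries, possibly very costly, with gap $e^{-o(N)}$. An exponential bound on the gap for this model must use more than unitality.

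\emph{Conclusion.}
On any unstructured problem, the best unital proposal with $T$ quantum queries is worth $(T+1)^2$ uniform classical guesses, up to universal constants. The spectrum decides how much those guesses help. They do not help for a marked state, and they yield a quadratic speedup in the glass phase of the random energy model. For structured problems we have found the optimal gap when the cost of the proposal is unrestricted. Our query bound does not apply to them, and it remains open whether short transverse-field quenches give an asymptotic advantage on spin glasses.

\begin{thebibliography}{99}
\bibitem{szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \emph{Proc.\ 45th FOCS} (2004), p.~32.
\bibitem{somma} R. D. Somma, S. Boixo, H. Barnum, and E. Knill, Quantum simulations of classical annealing processes, Phys.\ Rev.\ Lett.\ \textbf{101}, 130504 (2008).
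\bibitem{layden} D. Layden \emph{et al.}, Quantum-enhanced Markov chain Monte Carlo, Nature \textbf{619}, 282 (2023).
\bibitem{orfi1} A. Orfi and D. Sels, Bounding the speedup of the quantum-enhanced Markov-chain Monte Carlo algorithm, Phys.\ Rev.\ A \textbf{110}, 052414 (2024); arXiv:2403.03087.
\bibitem{orfi2} A. Orfi and D. Sels, Quantum enhanced Markov chains require fine-tuned quenches, arXiv:2408.07881.
\bibitem{hsieh} W. T. Hsieh, A. Orfi, and D. Sels, Adiabatic dressing of quantum enhanced Markov chains, arXiv:2603.28076.
\bibitem{cui} Z. Cui, K. Cao, J. Chen, L. Wang, and Y. Tang, Irreversibility enhances quantum-enhanced Markov-chain Monte Carlo, arXiv:2606.23350.
\bibitem{levin} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed.\ (AMS, 2017).
\bibitem{liu} J. S. Liu, Metropolized independent sampling with comparisons to rejection sampling and importance sampling, Stat.\ Comput.\ \textbf{6}, 113 (1996).
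\bibitem{neal} R. M. Neal, Slice sampling, Ann.\ Statist.\ \textbf{31}, 705 (2003).
\bibitem{natarovskii} V. Natarovskii, D. Rudolf, and B. Sprungk, Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling, arXiv:1903.03824.
\bibitem{derrida} B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys.\ Rev.\ B \textbf{24}, 2613 (1981).
\bibitem{grover} L. K. Grover, A fast quantum mechanical algorithm for database search, in \emph{Proc.\ 28th STOC} (1996), p.~212.
\bibitem{stefanak} M. \v{S}tefa\v{n}\'ak and S. Skoup\'y, Perfect state transfer by means of discrete-time quantum walk search algorithms on highly symmetric graphs, arXiv:1608.00498.
\bibitem{smelyanskiy} V. N. Smelyanskiy \emph{et al.}, Non-ergodic delocalized states for efficient population transfer within a narrow band of the energy landscape, arXiv:1802.09542.
\bibitem{vv} L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, Theor.\ Comput.\ Sci.\ \textbf{47}, 85 (1986).
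\bibitem{rudolf} D. Rudolf and M. Ullrich, Comparison of hit-and-run, slice sampler and random walk Metropolis, arXiv:1505.00579.
\bibitem{power} S. Power, D. Rudolf, B. Sprungk, and A. Q. Wang, Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling, arXiv:2402.13678.
\bibitem{nayak} A. Nayak, Inverting a permutation is as hard as unordered search, arXiv:1007.2899.
\bibitem{olivieri} E. Olivieri and P. Picco, On the existence of thermodynamics for the random energy model, Commun.\ Math.\ Phys.\ \textbf{96}, 125 (1984).
\bibitem{talagrand} M. Talagrand, Parisi measures, J. Funct.\ Anal.\ \textbf{231}, 269 (2006).
\bibitem{panchenko} D. Panchenko, On differentiability of the Parisi formula, arXiv:0709.1514.
\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput.\ \textbf{26}, 1510 (1997).
\bibitem{farhi} E. Farhi and S. Gutmann, Analog analogue of a digital quantum computation, Phys.\ Rev.\ A \textbf{57}, 2403 (1998).
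\end{thebibliography}

\onecolumngrid
\appendix

\section{Gap of the Classical Chain}\label{app:gap}

For $i\ge2$ define the Helmert coordinates $\xi_i=\sqrt{(i-1)/i}\,(f_i-\bar f_{i-1})$. The usual update formulas for a mean and a sum of squares give
\begin{equation}\label{eq:helmert}
 \bar f_i-\bar f_{i-1}=\frac{\xi_i}{\sqrt{i(i-1)}},\qquad V_l=\sum_{i=2}^l\xi_i^2,\qquad\text{and hence}\qquad
 \D_K(f)=\sum_{i=2}^n\rho_i\,\xi_i^2 .
\end{equation}
By Eq.~\eqref{eq:pa}, $\rho_i$ lies between $(1-e^{-1})\hat\rho_i$ and $\hat\rho_i$, where summation by parts gives
\begin{equation}\label{eq:rhohat}
 \hat\rho_i=\sum_{l\ge i}\Delta_la_l=a_i\pi_i+\sum_{l>i}(a_l-a_{l-1})\,\pi_l .
\end{equation}

The distribution $\pi$ is the mixture of the uniform distributions on $\{1,\dots,l\}$ with weights $\nu_l=l\Delta_l$. By the law of total variance,
\begin{equation}\label{eq:total}
 \Var_\pi f=\sum_l\Delta_lV_l+\Var_\nu\bar f=\sum_{i=2}^n\pi_i\,\xi_i^2+\Var_\nu\bar f .
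\end{equation}
In particular $\D_K(f)\le\Var_\pi f$. So $P_K$ has no negative eigenvalue, Eq.~\eqref{eq:var} is an equality for it, and $\delta_K\le1$. The inequality $p_l\le Kl/n$ gives $\delta_K\le K\delta_1$.

\emph{Proof of Eq.~\eqref{eq:Gammabound}.}
Let $f$ be the indicator of the lowest $m$ ranks. Then $V_l=0$ for $l\le m$ and $V_l=m(l-m)/l\le m$ for $l>m$. Thus $\D_K(f)\le m\rho_{m+1}$ while $\Var_\pi f=\pi_{\le m}\pi_{>m}$, which proves $\delta_K^{-1}\ge\Gamma_K$.

For the other direction, $\rho_i/\pi_i$ is the average of the nondecreasing sequence $p_l$ over $l\ge i$ with weights $\Delta_l$, so it is nondecreasing in $i$. Also $\pi_1(1-\pi_1)\ge\pi_2/2$, because both factors are at least $\pi_2$ and one is at least $1/2$. Therefore
\begin{equation}\label{eq:local}
 \pi_i/\rho_i\le\pi_2/\rho_2\le2\Gamma_K\qquad(i\ge2),
\end{equation}
and the first term of Eq.~\eqref{eq:total} is at most $2\Gamma_K\D_K(f)$. For the second term, write $\bar f_l=f_1+\sum_m\mathbf 1[l>m]\,\xi_{m+1}/\sqrt{m(m+1)}$. The triangle inequality for standard deviations, followed by Cauchy-Schwarz, gives
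\begin{equation}
 \Var_\nu\bar f\le\D_K(f)\sum_{m=1}^{n-1}\frac{\nu_{\le m}\,\nu_{>m}}{m(m+1)\rho_{m+1}} .
\end{equation}
Here $\nu_{\le m}=\pi_{\le m}-m\pi_{m+1}\le\pi_{\le m}$ and $\nu_{>m}=\pi_{>m}+m\pi_{m+1}$. By Eqs.~\eqref{eq:Gamma} and \eqref{eq:local}, the $m$th term is at most $3\Gamma_K/(m+1)$. The sum is at most $3\Gamma_K\ln n$, as required.

\emph{Proof of Eq.~\eqref{eq:doubling}.}
The ground-state probability at inverse temperature $2\beta$ is $\pi_1^2/\|\pi\|_2^2$. By Eq.~\eqref{eq:costs}, it suffices to show
\begin{equation}
 \frac{\sqrt K}{\delta_K}\ge\frac{\sqrt n\,\pi_1}{2\|\pi\|_2}.
\end{equation}
If $\pi_1\ge1/2$, this follows from $\delta_K\le\min(1,K\delta_1)\le\sqrt{K\delta_1}\le\sqrt{2K/n}$ and $\pi_1\le\|\pi\|_2$. If $\pi_1<1/2$, the term $m=1$ of $\Gamma_K$ gives $\delta_K\le2\rho_2/\pi_1$. With $a_0=0$, the increments $a_l-a_{l-1}$ lie in $[0,K/n]$ and sum to one. Cauchy-Schwarz in Eq.~\eqref{eq:rhohat} then gives $\rho_2\le\hat\rho_1\le\|\pi\|_2\sqrt{K/n}$, which completes the proof.

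\section{Gap of Windowed Grover Mixing}\label{app:grover}

We construct a chain with no negative eigenvalue such that, for all $f$,
\begin{equation}\label{eq:goal}
 \D(f)\ge\frac1{30000}\sum_l\Delta_l\,a_l\,V_l .
\end{equation}
This proves part (a), since $a_l\ge p_l$, and $a_l=1$ for all $l$ when $K\ge n$.

A Hadamard gate on every qubit gives the uniform proposal without any query. If $T\le11$ or $n\le128$, then $a_l\le144\,l/n$, so this proposal already satisfies Eq.~\eqref{eq:goal}. Assume from now on that $T\ge12$ and $n\ge256$.

\emph{The proposal.}
Let $b_0\ge16$ be the largest power of two not exceeding $\min(T^2/9,\,n/16)$, and let $M=n/(16b_0)$, a positive integer. Since $T^2/18\ge K/32$, we have $b_0\ge\min(K,n)/32$, and so
\begin{equation}\label{eq:b0}
 b_0\,l/n\ge a_l/32\qquad\text{for all }l.
\end{equation}
Put $b_j=2^{-j}b_0$ for $0\le j\le J$, where $b_J=16$. Define the blocks and windows of ranks
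\begin{equation}
 B_0=[1,M],\qquad B_j=(2^{j-1}M,\,2^jM]\quad(1\le j\le J+1),\qquad I_j=B_j\cup B_{j+1}\quad(0\le j\le J).
\end{equation}
The blocks cover the ranks up to $2^{J+1}M=n/128$. Distinct windows of equal parity are disjoint, and
\begin{equation}\label{eq:sizes}
 b_j|I_j|\le n/8,\qquad b_j|B_j|\ge n/32 .
\end{equation}

A query reveals an energy, which does not determine a rank if the level is degenerate. We therefore give each $x$ a label $r(x)$, chosen uniformly and independently among the ranks that carry the energy $H_c(x)$. This label is a known function of $x$, $H_c(x)$ and a random seed. Only three-wise independence of the labels is used below. For every rank $i$,
\begin{equation}\label{eq:labels}
 \sum_{z\in S}\Pr[r(z)=i]=1 .
\end{equation}
Call $x$ \emph{$j$-marked} if $r(x)\in I_j$, and let $\Pi_j$ project on the $j$-marked states. The reflection $I-2\Pi_j$ is one query of the form \eqref{eq:query}.

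Choose independent uniformly random linear subspaces $X_j\subset\mathbb F_2^N$ of size $b_j$, and a uniformly random parity. Let $\theta_j=\arcsin\sqrt{2/b_j}$, and let $\tau_j$ be an even integer nearest to $\pi/(2\theta_j)$. This defines the real unitary $U$ of Eq.~\eqref{eq:U}, with the factors in any fixed order. Since $\tau_j\le\frac\pi2\sqrt{b_j/2}+1\le1.4\sqrt{b_j}$, and $b_j$ drops by a factor of four between windows of equal parity, $U$ uses at most $2.8\sqrt{b_0}\le T$ queries. So does its transpose, which consists of the same reflections in reverse order.

In each step all random choices are made afresh, independently of the current state. The proposal applies the identity with probability $1/2$, Hadamard gates with probability $1/4$, and each of $U$ and $U^{\mathsf T}$ with probability $1/8$. It is symmetric. Since $P(x,x)\ge1/2$, the Metropolis chain has no negative eigenvalue.

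\emph{Action of one factor.}
The operator $U_j$ acts separately on each coset of $X_j$. Suppose a coset contains $t$ marked states. If $t=0$, then $U_j$ is an even power of a reflection there, and so is the identity. If $0<t<b_j$, one iteration rotates the plane spanned by the uniform marked and uniform unmarked superpositions by the angle $2\arcsin\sqrt{t/b_j}$. On the orthogonal complement it has eigenvalues $\pm1$, so $U_j$ is the identity on that complement. We need two consequences.

First, if the marked states of the coset are exactly $x$ and $y$, then $\ket x-\ket y$ is fixed and $\ket x+\ket y$ is rotated by $2\tau_j\theta_j$. As $|\tau_j\theta_j-\pi/2|\le\theta_j$,
\begin{equation}\label{eq:swap}
 |\bra yU_j\ket x|=\tfrac12|\cos(2\tau_j\theta_j)-1|=\sin^2(\tau_j\theta_j)\ge\cos^2\theta_j\ge\tfrac78 .
\end{equation}
Second, if $x$ is unmarked and $t\ge1$, its component in the plane has norm $(b_j-t)^{-1/2}$. Since $t^2(b_j-t)\ge b_j-1$ for $1\le t<b_j$, we have for every unmarked $x$, including when $t=0$,
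\begin{equation}\label{eq:disturb}
 \big\|(U_j^{\pm1}-I)\ket x\big\|\le\frac{2t}{\sqrt{b_j-1}} .
\end{equation}

\emph{Transition probabilities.}
Fix $x\ne y$ and labels $r(x),r(y)\in I_j$. The event that the parity is that of $j$ and that $y\in x+X_j$ has probability $\frac12(b_j-1)/(n-1)\ge\frac{15}{32}\,b_j/n$. Condition on this event.

For any third state $z$, the vectors $x+y$ and $x+z$ are linearly independent over $\mathbb F_2$. So $z$ lies in the same coset with probability $(b_j-2)/(n-2)\le b_j/n$. By Eqs.~\eqref{eq:sizes} and \eqref{eq:labels}, the coset contains a third $j$-marked state with probability at most $1/8$. Equation~\eqref{eq:swap} gives $\E|\bra yU_j\ket x|\ge49/64$.

For any other window $k$ of the same parity, neither $x$ nor $y$ is $k$-marked. The mean number of $k$-marked states in the coset of $X_k$ through either of them is at most $b_k|I_k|/n\le1/8$. Write $U=U'U_jU''$. Then
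\begin{equation}
 |\bra yU\ket x|\ge|\bra yU_j\ket x|-\|(U''-I)\ket x\|-\|(U'^\dagger-I)\ket y\| .
\end{equation}
For unitaries $Y,Z$ one has $\|(YZ-I)v\|\le\|(Y-I)v\|+\|(Z-I)v\|$. The last two norms are therefore bounded by one term of the form \eqref{eq:disturb} for each $k\ne j$, and
\begin{equation}
 \E|\bra yU\ket x|\ge\frac{49}{64}-\frac14\sum_k\frac1{\sqrt{b_k-1}}\ge\frac{49}{64}-\frac1{2\sqrt{15}}>0.63 .
\end{equation}
Here we used that the $b_k$ of one parity are at least $16$ and grow by factors of four. By Jensen's inequality $\E|\bra yU\ket x|^2\ge0.63^2$, and $\frac{15}{32}\cdot0.63^2>\frac16$. The same bound holds with $x$ and $y$ exchanged. Two windows containing both labels have opposite parity, so their contributions add. Removing the conditioning,
\begin{equation}\label{eq:Qlower}
 Q(y|x)\ge\frac1{4n}+\frac1{24}\,\E\,\omega\big(r(x),r(y)\big),\qquad
 \omega(i,i')=\sum_{j=0}^J\frac{b_j}n\,\mathbf 1[i,i'\in I_j].
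\end{equation}

In this inequality the labels may be replaced by a true ranking, with ties broken uniformly at random. If $H_c(x)\ne H_c(y)$, the law of the pair is unchanged. If $H_c(x)=H_c(y)$, the pair of labels is obtained from the pair of true ranks $(i,i')$ by replacing it with $(i,i)$ with some fixed probability, and $\omega(i,i)\ge\omega(i,i')$.

The Metropolis flow between ranks $i<i'$ is $\pi_{i'}Q(i|i')$, and $\pi_{i'}=\sum_{l\ge i'}\Delta_l$. The right side of Eq.~\eqref{eq:goal} does not depend on how ties are broken, because $\Delta_l=0$ inside a level. It is thus enough to prove, for every $l$ and $f$,
\begin{equation}\label{eq:perlayer}
 \frac l{4n}V_l+\frac1{24}\,\Omega_l\ge\frac{a_lV_l}{30000},\qquad
 \Omega_l=\sum_{i<i'\le l}\omega(i,i')(f_i-f_{i'})^2 .
\end{equation}

\emph{From windows to the lowest $l$ states.}
If $l>n/128$, the first term of Eq.~\eqref{eq:perlayer} is at least $V_l/512$. If $l\le2M$, all ranks up to $l$ lie in $I_0$, and Eq.~\eqref{eq:b0} gives $\Omega_l\ge(b_0l/n)V_l\ge a_lV_l/32$. Either bound suffices.

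Otherwise $l\in B_{h+1}$ for some $1\le h\le J$. For $j\le h$, let $\mu_j$ be the mean of $f$ on $I_j\cap[1,l]$, and let $v_j$ be the sum of $(f_i-\mu_j)^2$ over that set. Put $v=\sum_{j\le h}v_j$. Each of these sets contains $B_j$, so by Eq.~\eqref{eq:sizes}
\begin{equation}\label{eq:Omega}
 \Omega_l\ge\sum_{j\le h}\frac{b_j}n\,|B_j|\,v_j\ge\frac v{32}.
\end{equation}
Let $g$ equal $\mu_j$ on $B_j$ for $j\le h$, and $\mu_h$ on $B_{h+1}\cap[1,l]$. In the Euclidean norm on $[1,l]$ we have $\|f-g\|^2\le v$. For $k<h$ put $d_k=|B_{k+1}|^{1/2}|\mu_k-\mu_{k+1}|$. Then
\begin{equation}
 d_k^2\le2\sum_{i\in B_{k+1}}\big[(f_i-\mu_k)^2+(f_i-\mu_{k+1})^2\big],\qquad\text{so}\qquad\sum_{k<h}d_k^2\le2v,
\end{equation}
because each term of $v$ appears at most once. Since $|B_j|/|B_{k+1}|\le2^{-(k-j)}$ for $k\ge j$,
\begin{equation}
 |B_j|^{1/2}|\mu_j-\mu_h|\le\sum_{k=j}^{h-1}2^{-(k-j)/2}\,d_k .
\end{equation}
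Young's convolution inequality gives $\|g-\mu_h\|\le(1-2^{-1/2})^{-1}\sqrt{2v}=(2+2\sqrt2)\sqrt v$. Therefore
\begin{equation}
 V_l\le\|f-\mu_h\|^2\le(3+2\sqrt2)^2\,v\le34\,v .
\end{equation}
With Eq.~\eqref{eq:Omega} and $24\cdot32\cdot34<30000$, this proves Eq.~\eqref{eq:perlayer} and completes part (a).

\emph{Unknown spectrum.}
Suppose that only $\beta$ and $\Lambda\ge\max|H_c|$ are known. The rounded energy $\tilde H=\lceil\beta H_c\rceil/\beta$ takes values in a known grid of at most $2\beta\Lambda+2$ points. Replace $U$ by a single factor $U_j$, with $j$ uniform in $\{0,\dots,J\}$, and mark the states with $\tilde H\le E$ for a uniformly random grid point $E$.

Given $x\ne y$, let $l$ be the number of states with $\tilde H\le\max[\tilde H(x),\tilde H(y)]$. If $l\le n/128$, consider this threshold and the largest $b_j$ with $b_jl\le n/8$. Either $j=0$ or $b_jl>n/16$, so $b_j/n\ge a_l/(32l)$ by Eq.~\eqref{eq:b0}. The argument above, now with no other factors, gives
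\begin{equation}
 Q(y|x)\ge\frac{c_0}{N(1+\beta\Lambda)}\,\frac{a_l}l
\end{equation}
for a universal $c_0>0$. If $l>n/128$, the Hadamard term gives the same bound.

Let a tilde denote quantities defined from $\tilde H$, for which the ranking of $H_c$ is still valid. Since $a_l/l$ is nonincreasing, the flow of $\tilde P_K$ between $x$ and $y$ is $\sum_{l'\ge l}\tilde\Delta_{l'}p_{l'}/l'\le\min[\tilde\pi(x),\tilde\pi(y)]\,a_l/l$. Moreover $e^{-1}\le\tilde\pi/\pi\le e$. Hence $\D\ge c_0\tilde\D_K/[eN(1+\beta\Lambda)]$. Finally, the coefficients of the $\pi_l$ in Eq.~\eqref{eq:rhohat} are nonnegative, so Eq.~\eqref{eq:helmert} gives $\tilde\D_K\ge e^{-1}(1-e^{-1})\D_K$. The gap is therefore at least a constant times $\delta_K/[N(1+\beta\Lambda)]$.

\section{Proposal Probability Bound}\label{app:query}

We prove Eq.~\eqref{eq:pair} by combining the hybrid method \cite{bbbv,farhi} with Nayak's idea of planting a second copy of the target value \cite{nayak}. Unitality is not needed here. Since the bound is linear in $Q$, we may fix any random choices made before the circuit is run. Intermediate measurements are deferred using the workspace.

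Let $x=\sigma^{-1}(j)$ be the input and $k=\sigma^{-1}(i)$ the target. Draw $z$ uniformly from $S\setminus\{x,k\}$, and let $H'$ agree with $H_c$ except that $H'(z)=E_i$. The circuit is well defined on $H'$. Let $\psi$ and $\psi'$ be its final states on input $x$ with $H_c$ and $H'$, respectively. For a random vector write $\|v\|_*=(\E_{\sigma,z}\|v\|^2)^{1/2}$.

Let $\Pi_z$ project the query register on $z$. Given $\sigma$, any intermediate state $\phi$ of the run with $H_c$ is independent of $z$, so $\|\Pi_z\phi\|_*\le(n-2)^{-1/2}$. The two versions of a query differ on $\phi$ by at most $2\|\Pi_z\phi\|$ in norm. The two generators of a continuous evolution differ on $\phi$ by at most $|g(t)|(E_n-E_1)\|\Pi_z\phi\|$. Telescoping over queries, Duhamel's formula and Minkowski's inequality give
\begin{equation}
 \|\psi-\psi'\|_*\le\zeta,\qquad\zeta=\frac{2T}{\sqrt{n-2}} .
\end{equation}

Let $M_y$ project the output register on $y$. The map $(\sigma,z)\mapsto(\sigma\circ(k\,z),k)$, where $(k\,z)$ is a transposition, is an involution of the uniformly distributed pairs. It preserves $x$ and $H'$, and exchanges $k$ with $z$. Hence $\|M_k\psi'\|_*=\|M_z\psi'\|_*$, and
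\begin{equation}
 \sqrt{\E_\sigma Q(i|j)}=\|M_k\psi\|_*\le\|M_z\psi'\|_*+\zeta\le\|M_z\psi\|_*+2\zeta\le\frac{4T+1}{\sqrt{n-2}} .
\end{equation}
The second inequality of Eq.~\eqref{eq:pair} follows from $n\ge4$.

\section{Thermodynamic Limit}\label{app:limit}

\emph{Exponent of the gap.}
Assume Eq.~\eqref{eq:eps}. Let $K=e^{N(s_*-s_0)+o(N)}$ with $0\le s_0\le s_*$, where $K=\infty$ corresponds to $s_0=0$. We show that $\delta_K=e^{-N\gamma+o(N)}$ with
\begin{equation}\label{eq:gamma}
 \gamma=\max_{0\le s\le s_*}\Big\{\min\big(W[0,s],W[s,s_*]\big)-W\big[s,\max(s,s_0)\big]+\max(s_0-s,0)\Big\}.
\end{equation}
For $s_0=0$ this is Eq.~\eqref{eq:valley}.

Replacing $K$ by the largest power of two not exceeding $\min(K,n)$ changes each $a_l$ by at most a factor of two. So we may assume that $L=n/K$ is an integer. Put $w_l=l\pi_l$ and $w[i,j]=\max_{i\le l\le j}w_l$, and define $\Sigma(i,j)=i\pi_i+\sum_{i<l\le j}\pi_l$. Since $\pi_l$ is nonincreasing,
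\begin{equation}
 w[i,j]\le\Sigma(i,j)\le(1+\ln n)\,w[i,j].
\end{equation}
With $L_m=\max(L,m+1)$, Eq.~\eqref{eq:rhohat} reads $\hat\rho_{m+1}=\Sigma(m+1,L_m)/L_m$. Also $\pi_{\le m}=\Sigma(1,m)$. By Eq.~\eqref{eq:local}, replacing $\pi_{>m}$ with $\Sigma(m+1,n)=\pi_{>m}+m\pi_{m+1}$ changes $\Gamma_K$ by at most a factor of three. Finally, the larger of $w[1,m]$ and $w[m+1,n]$ is $w[1,n]$, which lies between $(1+\ln n)^{-1}$ and $1$. By Eq.~\eqref{eq:Gammabound}, $\delta_K^{-1}$ therefore equals, up to factors polynomial in $N$,
\begin{equation}\label{eq:finite}
 \max_{1\le m<n}\ \frac{\min\big(w[1,m],\,w[m+1,n]\big)}{w[m+1,L_m]}\cdot\frac{L_m}m .
\end{equation}

Fix a small $\eta>0$ and let $l_0=\lceil ne^{-\eta N}\rceil$. Monotone functions that converge to a continuous limit converge uniformly on compact intervals. So $N^{-1}\ln(\mathcal Zw_l)=W(N^{-1}\ln l)+o(1)$ uniformly for $l\le l_0$. For $l>l_0$ we have $w_l\le e^{\eta N}w_{l_0}$. Thus, for $m<l_0$, cutting the intervals in Eq.~\eqref{eq:finite} at $l_0$ changes each maximum by at most a factor $e^{\eta N}$. A term with $m\ge l_0$ is at most $(n/m)^2\le e^{2\eta N}$. The expression in braces in Eq.~\eqref{eq:gamma} is continuous in $s$ and vanishes at $s_*$. Letting $N\to\infty$ and then $\eta\to0$ proves Eq.~\eqref{eq:gamma}. The same estimates give $N^{-1}\ln\mathcal Z\to W[0,s_*]$, so that
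\begin{equation}\label{eq:c}
 c(\beta)=s_*+W(0)-W[0,s_*]=\min_s\big\{s_*-s+\beta[\varepsilon(s)-\varepsilon(0)]\big\}.
\end{equation}

\emph{Proof of Eq.~\eqref{eq:qexp}.}
If $\varepsilon$ is convex, then $W$ is concave and $\min(W[0,s],W[s,s_*])=W(s)$. The expression in braces in Eq.~\eqref{eq:gamma} vanishes for $s\ge s_0$. For $s<s_0$ it is at most $W(s)-W(s_0)+s_0-s\le\beta[\varepsilon(s_0)-\varepsilon(0)]$. By Eq.~\eqref{eq:costs},
\begin{equation}
 \limsup_{N\to\infty}\frac{\ln C_{\rm q}}N\le\min_{s_0}\Big\{\frac{s_*-s_0}2+\beta[\varepsilon(s_0)-\varepsilon(0)]\Big\}=\frac{c(2\beta)}2 .
\end{equation}
Equation~\eqref{eq:doubling} supplies the matching lower bound.

\emph{Differentiable free energy.}
We include the standard equivalence-of-ensembles argument in the form needed here. Suppose that $|E_i|=O(N)$ and that $\varphi(\beta)=\lim N^{-1}\ln\mathcal Z$ exists and is differentiable for all $\beta>0$. Then $\varphi$ is convex and Lipschitz, with $\varphi(0)=s_*$. Define
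\begin{equation}
 \varepsilon(s)=\sup_{\beta>0}\frac{s-\varphi(\beta)}\beta,\qquad0\le s\le s_* .
\end{equation}
This function is finite, convex and lower semicontinuous on a closed interval, hence continuous. Write $\varepsilon_N(s)=E_{\lceil e^{sN}\rceil}/N$. The inequality $ie^{-\beta E_i}\le\mathcal Z$ gives $\liminf\varepsilon_N(s)\ge\varepsilon(s)$.

For the converse, let $u(\beta)=-\varphi'(\beta)$ and $s(\beta)=\varphi(\beta)+\beta u(\beta)$. By differentiability and Chernoff's bound, $\pi$ concentrates on energies $Nu(\beta)+o(N)$. There must therefore be at least $e^{Ns(\beta)-o(N)}$ states with such energies. Thus
\begin{equation}
 \limsup_{N\to\infty}\varepsilon_N(s)\le u(\beta)\le\varepsilon(s(\beta))\qquad\text{whenever }s<s(\beta).
\end{equation}
The entropy density $s(\beta)$ is continuous and nonincreasing, running from $s_*$ to some $s_\infty\ge0$. If $s_\infty\le s<s_*$, let $s(\beta)$ decrease to $s$. If $s<s_\infty$, let $\beta\to\infty$, so that $u(\beta)\to-\lim\varphi(\beta)/\beta\le\varepsilon(s)$. In both cases $\limsup\varepsilon_N(s)\le\varepsilon(s)$. So Eq.~\eqref{eq:eps} holds with a convex $\varepsilon$.

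\end{document}
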